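\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry,setspace,natbib,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof that Lagrangian Iteration\\ Finds Optimal Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
Shen, K\"ubler, Yang and Zhou show that the deterministic allocations visited by dual subgradient descent, weighted by the learning rates, approximate the optimal lottery of a non-convex planning problem. We prove their theorem with one telescoping sum, evaluated at zero and at a large price on a single constraint. The telescoping inequality is classical. The simplification is that nothing else is required: the proof uses no optimal multiplier, and it neither bounds the iterated multipliers nor shows that they converge. The theorem therefore holds whenever a feasible lottery exists, and for learning rates that need not be square summable. The equality of the lottery value with the deterministic dual value, and explicit error bounds, follow from the same inequality.
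\end{abstract}

\newpage

\section{Introduction}

Incentive constraints make many planning problems non-convex, and a planner who faces them may gain from offering lotteries \citep{myerson1982,prescott1984}. Computing the best lottery by linear programming requires one variable for each allocation on a grid. \citet{shen2025} propose an alternative, which they call Lagrangian iteration. The planner repeatedly picks a deterministic allocation that maximizes the Lagrangian, raises the price of each violated constraint, and lowers the price of each slack one. Their main theorem (Theorem 2.5 in their paper) states that the weighted frequencies of these allocations eventually form an $\epsilon$-optimal lottery, for every $\epsilon>0$.

Their proof follows the prices. It identifies the Lagrange multipliers of the lottery problem as minimizers of the deterministic dual, and it cites \citet{nedic2001} for the convergence of the prices to such a minimizer. It then separates the constraints by whether the limiting price is positive, establishes complementary slackness in the limit, and estimates a three-term decomposition of the payoff.

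In this paper, we give a proof that does not ask where the prices go. Fix any nonnegative price vector $q$. A round whose allocation is worth less than the optimum at $q$ moves the planner's prices closer to $q$, up to a second-order error. A squared distance cannot fall below zero, so in the long run the computed lottery is worth at least the optimum at $q$. At $q=0$, this says that its payoff is high enough. When $q$ puts a large price on one constraint, it says that this constraint is almost satisfied, because a bounded payoff cannot cover a large penalty. Appendix \ref{app:main} carries this out in full, without citing any result.

\paragraph{Related Literature.}
Recovering primal solutions by averaging along dual subgradient iterations is an old idea. \citet{larsson1999} and \citet{anstreicher2009} justify it through convergence of the dual iterates, as \citet{shen2025} do. Shorter arguments only bound these iterates. See \citet{nedic2009}, the recent account in \citet{dubois2026}, and the drift-plus-penalty method of \citet{neely2010,neely2014}, which allows non-convex choice sets. For a constant learning rate, \citet{neely2010} already obtains asymptotic feasibility without Lagrange multipliers.

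Our one inequality, \eqref{eq:key} below, is the regret bound for projected gradient descent \citep{zinkevich2003}, weighted by the learning rates and combined with weak duality. We claim no novelty for it. Versions of it are used for primal recovery by \citet[Section 8.5]{beck2017} and \citet[Proposition 6]{prakhya2026}, who then pass to feasibility by means of an optimal multiplier. Its case $q=0$ appears in the complexity analysis of \citet[Appendix A.7]{shen2025}.

Bounding a constraint violation by the range of the objective is a device from machine learning \citep{mahdavi2012,agarwal2018}. In particular, \citet{agarwal2018} put the largest admissible price on a single constraint. In their method, as in that of \citet{cotter2019}, the price cap is a parameter of the algorithm and limits the guaranteed accuracy. Lagrangian iteration has no cap, so the price used in the proof can be sent to infinity after the number of rounds. Our contribution is to observe that this replaces the whole feasibility stage of the earlier proofs. Finally, deducing duality from a learning algorithm follows \citet{freund1999}.

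\paragraph{Roadmap.}
Section \ref{sec:method} sets up the problem and states the results. Section \ref{sec:compare} compares the proof with earlier ones and gives an economy without multipliers. Section \ref{sec:concl} offers closing remarks, and Appendix \ref{app:proofs} contains all proofs.

\section{Lagrangian Iteration}\label{sec:method}

The model and the algorithm are those of \citet{shen2025}. We only change the notation, so that their two kinds of constraints can be handled together.

\subsection{General Setup}

An allocation is a pair $z=(a,c)$ in $Z=A\times C$, where the action set $A$ is finite and the consumption set $C$ is a compact box. The payoff $f$ and the constraint functions $g_1,\dots,g_m$ and $h_1,\dots,h_\ell$ are continuous on $Z$. A lottery is a Borel probability measure $x\in\mathcal P(Z)$, and $\E_x$ denotes expectation under $x$. Each $g$-constraint is imposed in expectation. Each $h$-constraint is imposed in expectation action by action. We stack all $d=m+\ell|A|$ constraints in the vector
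\[
G(a,c)=\Big(\big(g_i(a,c)\big)_{i\le m},\ \big(\mathbf 1_{\{a=b\}}\,h_j(a,c)\big)_{j\le \ell,\ b\in A}\Big)\in\R^d .
\]
The lottery problem and its value are then
\begin{equation}\label{eq:lottery}
v=\sup\big\{\E_x f:\ x\in\mathcal P(Z),\ \E_xG\le 0\big\},
\end{equation}
and a lottery with $\E_xG\le0$ is called feasible. Vector inequalities are coordinatewise, $|\cdot|$ is the Euclidean norm, and $e_i$ is the $i$-th unit vector. We fix $B>0$ with $|G|\le B$ on $Z$. If $M>0$ bounds every $|g_i|$ and $|h_j|$, one can take $B=M\sqrt{m+\ell}$.

\subsection{The Lagrangian and Its Dual}

For a price vector $p=(\lambda,\gamma)\in\R^d_+$, let
\[
\cL(z;p)=f(z)-p\cdot G(z),\qquad L(x;p)=\E_x\cL(\cdot\,;p),\qquad V(p)=\max_{z\in Z}\cL(z;p).
\]
The deterministic dual problem has value $D=\inf_{p\ge0}V(p)$. A maximum is at least an average, so $V(p)\ge L(x;p)\ge\E_xf$ for every $p\ge0$ and every feasible $x$. This gives weak duality:
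\begin{equation}\label{eq:weak}
V(p)\ge D\ge v\qquad\text{for all }p\ge0 .
\end{equation}

A Lagrange multiplier for an optimal lottery $x^*$ is a vector $p^*\ge0$ such that $x^*$ maximizes $L(\cdot\,;p^*)$ and $p^*\cdot\E_{x^*}G=0$. Since point masses are lotteries, such a vector satisfies $V(p^*)\le L(x^*;p^*)=v$, and hence
\begin{equation}\label{eq:mult}
V(p^*)=D=v .
\end{equation}
This is Theorem 2.3 of \citet{shen2025}. We use it only in part (ii) of Proposition \ref{prop:rate}.

\subsection{The Algorithm}

Take initial prices $p^1\ge0$ and learning rates $\mu^k\ge0$. In round $k=1,2,\dots$, choose
\begin{equation}\label{eq:alg}
z^k\in\arg\max_{z\in Z}\cL(z;p^k),\qquad p^{k+1}=\max\{p^k+\mu^kG(z^k),\,0\},
\end{equation}
where ties are broken arbitrarily and the second maximum is coordinatewise. The coordinates of $G(z^k)$ that belong to unchosen actions vanish, so their prices do not move. Thus \eqref{eq:alg} is Algorithm 1 of \citet{shen2025}. Write
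\[
S_n=\sum_{k=1}^n\mu^k,\qquad Q_n=\sum_{k=1}^n(\mu^k)^2,\qquad x^n=\frac1{S_n}\sum_{k=1}^n\mu^k\delta_{z^k},
\]
where $\delta_z$ is the point mass at $z$. The lottery $x^n$ is the output after $n$ rounds. Throughout, we consider only $n$ with $S_n>0$.

\subsection{Theoretical Properties}

\begin{definition}[$\epsilon$-optimal lottery]
A lottery $x$ is $\epsilon$-optimal if $\E_xf\ge v-\epsilon$ and $\E_xG_i\le\epsilon$ for $i=1,\dots,d$.
\end{definition}

This is the notion of approximation in \citet[Definition 2.4]{shen2025}. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that a feasible lottery exists, that $S_n\to\infty$, and that $Q_n/S_n\to0$. Then
\begin{equation}\label{eq:limits}
\liminf_{n\to\infty}\E_{x^n}f\ge D\ge v,\qquad \limsup_{n\to\infty}\E_{x^n}G_i\le0\quad(i=1,\dots,d).
\end{equation}
In particular, for every $\epsilon>0$ there is an $N$ such that $x^n$ is $\epsilon$-optimal for all $n>N$.
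\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Theorem 2.5 of \citet{shen2025} assumes that $\sum_k\mu^k=\infty$, that $\sum_k(\mu^k)^2<\infty$, and that an optimal lottery with Lagrange multipliers exists. It is therefore a special case. Theorem \ref{thm:main} also covers learning rates such as $\mu^k=k^{-1/2}$.

The proof rests on the following bound, which holds for every $q\ge0$:
\begin{equation}\label{eq:key}
\E_{x^n}f-q\cdot\E_{x^n}G\ \ge\ D-\frac{|p^1-q|^2+B^2Q_n}{2S_n}.
\end{equation}
The algorithm does not depend on $q$, so one sequence of lotteries satisfies all of these bounds at once. Moreover, the right-hand side contains the dual value $D$. The algorithm thus closes the duality gap, even when no multiplier exists.

\begin{theorem}\label{thm:dual}
Suppose that a feasible lottery exists. Then an optimal lottery exists and $v=D$, that is,
\[
\max_{x\in\mathcal P(Z)}\ \inf_{p\ge0}L(x;p)=\inf_{p\ge0}\ \max_{z\in Z}\cL(z;p).
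\]
For learning rates as in Theorem \ref{thm:main}, every weak* limit point of $(x^n)$ is an optimal lottery.
\end{theorem}
\begin{proof}
See Appendix \ref{app:dual}.
\end{proof}

The shorter proof does not give up quantitative information. Let $\Delta=\max_Zf-v$ and $\eta_n=(|p^1|^2+B^2Q_n)/(2S_n)$.

\begin{prop}\label{prop:rate}
Suppose that a feasible lottery exists.
\begin{enumerate}
\item[(i)] For any learning rates, $\E_{x^n}f\ge v-\eta_n$ and $\E_{x^n}G_i\le\sqrt{2(\Delta+\eta_n)/S_n}$ for all $i$.
\item[(ii)] If $p^*$ is a Lagrange multiplier, then $\E_{x^n}G_i\le 2\sqrt{|p^1-p^*|^2+B^2Q_n}\,\big/S_n$ for all $i$.
\item[(iii)] Let $\mu^k=B^{-1}k^{-(1+\rho)/2}$ with $0<\rho\le1$, and suppose that $\|p^k\|_\infty+|p^1|^2\le\bar\Lambda$ for all $k$. Given $\epsilon>0$, put $K=B(\bar\Lambda+1/\rho)/\epsilon$. Then $x^n$ is $\epsilon$-optimal for $n\ge K^{2/(1-\rho)}$ if $\rho<1$, and for $n\ge e^K$ if $\rho=1$.
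\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

Parts (i) and (ii) have the same order as the bounds of \citet{neely2010} and \citet{prakhya2026}, respectively. With $B=M\sqrt{m+\ell}$, part (iii) is the iteration count in Proposition 2.1 of \citet{shen2025}.

\section{Comparison to Existing Proofs}\label{sec:compare}

\subsection{Steps That Are Removed}

Table \ref{tab:compare} lists the shortest arguments for primal recovery that we know. All are much shorter than the proof in \citet{shen2025}. Some are written for constant learning rates, for convex programs, or for a slightly different update, but each can be adapted to \eqref{eq:alg}. Like ours, each expands a squared distance and uses weak duality. They differ in how they reach feasibility.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lccc}
\toprule
 & Telescoping & Optimal & Bound on\\
 & sums & multiplier & the prices $p^k$\\
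\midrule
\citet[Props.\ 2.3--2.4]{dubois2026} & 3 & used & used\\
\citet[Theorem 1]{neely2014} & 2 & used & used\\
\citet[Chapter 4]{neely2010} & 2 & -- & used\\
\citet[Section 8.5]{beck2017} & 1 & used & --\\
\citet[Prop.\ 6]{prakhya2026} & 1 & used & --\\
Appendix \ref{app:main} & 1 & -- & --\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs of approximate optimality and feasibility. The first row presents the argument of \citet{nedic2009}.}
\label{tab:compare}
\end{table}

The first three arguments use a separate summation to bound the violation by $p^{n+1}/S_n$, and must then estimate $p^{n+1}$. The next two start from an inequality like \eqref{eq:key}, choose $q$ as a function of the computed average, and combine the result with the saddle point inequality at an optimal multiplier. \citet{beck2017} does this through an exact penalty theorem, and \citet{prakhya2026} through the Cauchy--Schwarz inequality and a quadratic inequality. In Appendix \ref{app:main}, this stage is the remark that $\E_{x^n}f\le\max_Zf$.

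Against these arguments, then, we save one stage of an already short proof, and we introduce no new technique. Their authors were also after rates of convergence, which Theorem \ref{thm:main} does not assert. Parts (i) and (ii) of Proposition \ref{prop:rate} show that each such rate costs one further substitution in \eqref{eq:key}.

\subsection{An Economy without Multipliers}

The following example shows that dropping the multiplier enlarges the scope of the theorem. There is a single action, $C=[0,1]$, and $f(c)=\sqrt c$. The good is in zero supply, so the only constraint function is $G(c)=c$. The only feasible lottery is $\delta_0$, and $v=0$. For every $p\ge0$ we have $\sqrt c-pc>0$ at small $c>0$. Hence $V(p)>v$, and by \eqref{eq:mult} no Lagrange multiplier exists.

The algorithm chooses $c^k=1$ if $p^k\le1/2$ and $c^k=(2p^k)^{-2}$ otherwise, and the prices $p^{n+1}=p^1+\sum_{k\le n}\mu^kc^k$ are nondecreasing. If they were bounded by some $P\ge1$, we would have $p^{n+1}\ge S_n/(4P^2)$, which is impossible when $S_n\to\infty$. So the prices diverge. Under its conditions on the learning rates, Theorem \ref{thm:main} still gives $\E_{x^n}c\to0$, and the computed lotteries converge weak* to $\delta_0$.

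\section{Conclusion}\label{sec:concl}

Lagrangian iteration works because its output is eventually worth almost the dual value, or more, at every fixed nonnegative price vector. Optimality, feasibility and the absence of a duality gap all follow from this fact. When multipliers may fail to exist, \citet{shen2025} suggest relaxing the constraints before running the algorithm. Theorem \ref{thm:main} shows that convergence does not require this step: it is enough that some lottery is feasible.

\singlespacing
\onehalfspacing
\newpage
\appendix

\section*{Appendix}
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $q\ge0$. Replacing a negative coordinate by zero cannot increase the distance to $q$. Also, $(p^k-q)\cdot G(z^k)=\cL(z^k;q)-V(p^k)$ by the choice of $z^k$, and $V(p^k)\ge D$. Hence
\begin{align*}
|p^{k+1}-q|^2&\le|p^k-q+\mu^kG(z^k)|^2\\
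&\le|p^k-q|^2+2\mu^k\big(\cL(z^k;q)-D\big)+B^2(\mu^k)^2 .
\end{align*}
Summing over $k=1,\dots,n$ gives
\[
0\le|p^1-q|^2+2S_n\big(L(x^n;q)-D\big)+B^2Q_n ,
\]
which is \eqref{eq:key}. For fixed $q$, the fraction in \eqref{eq:key} tends to zero. Taking $q=0$, and then $q=te_i$ with $t>0$, we obtain
\[
\liminf_{n\to\infty}\E_{x^n}f\ge D,\qquad
\limsup_{n\to\infty}\E_{x^n}G_i\le\frac{\max_Zf-D}{t}.
\]
Letting $t\to\infty$ and recalling \eqref{eq:weak} proves \eqref{eq:limits}. There are finitely many constraints, so $x^n$ is $\epsilon$-optimal for all large $n$. \qed

\subsection{Proof of Theorem \ref{thm:dual}}\label{app:dual}

Run \eqref{eq:alg} with any learning rates allowed by Theorem \ref{thm:main}, for instance $\mu^k=1/k$. Every sequence of Borel probability measures on a compact metric space has a subsequence that converges weak* to a probability measure \citep[Theorem 5.1]{billingsley1999}. Let $\bar x$ be any such limit of $(x^n)$. Since $f$ and $G$ are continuous, \eqref{eq:limits} gives $\E_{\bar x}G\le0$ and $\E_{\bar x}f\ge D$. Thus $v\ge\E_{\bar x}f\ge D\ge v$, so $\bar x$ is optimal and $v=D$. The max--inf form follows because $\inf_{p\ge0}L(x;p)$ equals $\E_xf$ if $x$ is feasible and $-\infty$ otherwise. \qed

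\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}

The derivation of \eqref{eq:key} used only that the learning rates are nonnegative. By \eqref{eq:weak}, we may replace $D$ by $v$ in it.

\medskip\noindent
(i) The payoff bound is the case $q=0$. Since $p^1\ge0$, we have $|p^1-te_i|^2\le|p^1|^2+t^2$ for $t>0$. So $q=te_i$ gives
\[
t\,\E_{x^n}G_i\le\Delta+\eta_n+\frac{t^2}{2S_n}.
\]
Take $t=\sqrt{2S_n(\Delta+\eta_n)}$, which is positive because $\Delta\ge0$ and $\eta_n>0$.

\medskip\noindent
(ii) Let $r=\sqrt{|p^1-p^*|^2+B^2Q_n}>0$ and $q=p^*+re_i$. By \eqref{eq:mult}, $L(x^n;p^*)\le V(p^*)=v$. So \eqref{eq:key} gives
\[
r\,\E_{x^n}G_i\le\frac{(|p^1-p^*|+r)^2+B^2Q_n}{2S_n}=\frac{r^2+r\,|p^1-p^*|}{S_n}\le\frac{2r^2}{S_n}.
\]

\medskip\noindent
(iii) Here $B^2Q_n\le1+1/\rho\le2/\rho$, so $\eta_n\le(\bar\Lambda+1/\rho)/S_n$. As in \citet{shen2025}, summing $p^{k+1}\ge p^k+\mu^kG(z^k)$ gives $\E_{x^n}G_i\le p_i^{n+1}/S_n\le\bar\Lambda/S_n$. Together with the payoff bound in (i), this shows that $x^n$ is $\epsilon$-optimal once $BS_n\ge K$. Finally, $BS_n=\sum_{k\le n}k^{-(1+\rho)/2}$ is at least $n^{(1-\rho)/2}$, and it is at least $\log n$ when $\rho=1$. \qed

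\end{document}
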